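# Optimal Reshaping of Tensor Nuclear Norms for Higher Order Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which reshaping of a tensor is best for exact completion by nuclear norm minimization, and how many entries it needs. The tensor has an arbitrary core and randomly oriented mode subspaces. For all mode dimensions and multilinear ranks, we give an explicit sample size that one convex program attains up to logarithmic factors. Well below this size, every weighted sum, maximum or latent combination of reshaped nuclear norms does essentially no better on a typical core than the zero estimate. For a $K$-mode tensor with $N=n^K$ entries and all ranks equal to $n^\alpha$, the best reshaping needs $N^{1/(2-\alpha)+O(1/K)}$ entries. The unreshaped tensor nuclear norm and all combinations of matrix trace norms need at least $N^{(1+\alpha)/2-O(1/K)}$. We also prove exact recovery for latent norms that use no knowledge of the ranks.

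**Keywords** Tensor nuclear norm, Reshaping, Exact recovery, Sample complexity, Latent norms

## 1 Introduction

Convex tensor completion selects, among all tensors that agree with the observed entries, the one with the smallest norm. For a tensor with many modes there are two classical choices. The square norm [11] merges the modes into two groups and applies the matrix trace norm. The tensor nuclear norm [20] leaves all modes separate.

Wimalawarne and Mamitsuka [18] proposed the norms that lie between these choices. They merge the modes according to an arbitrary partition and apply the tensor nuclear norm to the result. They also combined several partitions in a latent norm. Their central question was which partition to use, and they approached it by comparing upper bounds on Rademacher complexities. They left recovery bounds as an open problem. A comparison of upper bounds cannot show that one norm needs fewer observations than another, so it remained unknown whether an intermediate reshaping ever beats both classical choices.

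In this paper, we answer the question with matching upper and lower bounds. Consider a $K$-mode tensor with all dimensions $n$ and all multilinear ranks $r$. We show that a reshaping whose largest group has $b$ modes needs

$$n^{K/2}r^{(K-b)/2}+n^{b}r^{K-b}$$

entries, up to logarithmic factors. The first term decreases with $b$ and the second increases. They balance when a fiber of the merged mode contains about one observation. For small ranks, this roughly halves the exponent of $r$ that the classical norms require.

For general dimensions and ranks, we determine the best sample size over all combinations of reshaped norms. We then construct latent norms that adapt to unknown ranks.

We use the following notation. Tensors belong to $\mathbb R^{n_1\times\cdots\times n_K}$ with $K\ge3$ and $n_k\ge2$. Rank bounds are integers $1\le r_k\le n_k$. For $S\subseteq[K]=\{1,\dots,K\}$, put

$$N_S=\prod_{k\in S}n_k,\qquad R_S=\prod_{k\in S}r_k,\qquad N=N_{[K]},\qquad R=R_{[K]},\qquad L=\log N .$$

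The entrywise norms are $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$. The mode-$k$ unfolding of $W$ is $W_{(k)}$, and $e_i$ is the standard basis tensor at the multi-index $i$. The dual of a norm $f$ is $f^*$. Constants $C$, and those hidden in $\lesssim$, depend only on $K$.

## 2 Review of Low-Rank Tensor Norms and Recovery Bounds

Most convex tensor norms are built from trace norms of matrix reshapings. The overlapped trace norm [10] is $\sum_k\|W_{(k)}\|_{\rm tr}$. The latent trace norm [15] and the scaled latent trace norm [19] replace this sum by an infimal convolution. The Schatten TT norm [7] averages over cuts between consecutive modes, and the square norm [11] uses one balanced cut.

Matrix completion theory [2,13] gives the square norm a sample size of $n^{\lceil K/2\rceil}r^{\lfloor K/2\rfloor}$, up to logarithms. For latent norms there are error bounds [15,19] and exact decomposition results for fully observed tensors [9]. We are not aware of an exact completion guarantee for them.

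The tensor nuclear norm and its dual, the spectral norm, are

$$\|W\|_*=\min\Big\{\sum_s|\lambda_s| : W=\sum_s\lambda_s\,x_{s1}\otimes\cdots\otimes x_{sK}\Big\},\qquad \|W\|_{\rm op}=\max\,\langle W,x_1\otimes\cdots\otimes x_K\rangle,$$

where all vectors have unit length. For $K=3$, Yuan and Zhang [20] proved recovery from $r^{1/2}n^{3/2}+r^2n$ entries, up to logarithms. They assumed incoherence and a bound on the entries of a subgradient. For larger $K$, they stated a bound of the form $n^{K/2}\,{\rm poly}(r,\log n)$ [21]. We determine the rank dependence for every $K$, without any assumption on subgradients.

Oymak et al. [12] and Mu et al. [11] obtained lower bounds for combinations of norms from the correlation between a signal and its subgradients. The second term of our lower bound is of their type. The first term is specific to entry sampling, and it is the reason that reshaping helps.

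Incoherent nuclear norms [21] and max-type norms [5] constrain the coordinates of the factors, and they can succeed with far fewer than $n^{K/2}$ entries. They are not combinations of reshaped nuclear norms. Our lower bounds do not apply to them or to nonconvex methods.

## 3 Proposed Method: Choosing and Combining Reshapings

### 3.1 The Cost of a Reshaping

**Definition 1 (Reshaping)** A reshaping is a partition $D=(D_1,\dots,D_M)$ of $[K]$ into $M\ge2$ blocks. It identifies $W$ with a tensor of size $N_{D_1}\times\cdots\times N_{D_M}$, whose nuclear and spectral norms we write as $\|W\|_D$ and $\|W\|_{D,\rm op}$. We define

$$\nu_D=\max_jN_{D_j},\qquad \kappa_D=\frac{R}{\max_jR_{D_j}},\qquad m_D=\sqrt{N\kappa_D}+\nu_D\kappa_D. \tag{1}$$

For a family $\mathcal D$ of reshapings, let $m_{\mathcal D}=\min_{D\in\mathcal D}m_D$. Let $m^\star$ be the minimum over all reshapings.

The number $\kappa_D$ is the rank based component in the bounds of [18]. We call $D$ a matrix reshaping when $M=2$.

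Write $D(B)$ for the reshaping that merges the modes in $B$ and leaves the others separate. Take a minimizer of $m_D$, keep its block $B$ with the largest $R_B$, and break the other blocks into single modes. This preserves $\kappa_D$ and does not increase $\nu_D$. Hence we can fix a block $B$ such that

$$m_{D(B)}=m^\star,\qquad \kappa:=\kappa_{D(B)}=R/R_B. \tag{2}$$

### 3.2 Combinations of Reshaped Norms

**Definition 2 (Generated norms)** A norm is generated by $\mathcal D$ if it is obtained from the norms $\|\cdot\|_D$, $D\in\mathcal D$, by finitely many positive scalings, sums, maxima and infimal convolutions.

The overlapped, latent, scaled latent, Schatten TT and square norms are generated by matrix reshapings. Both norms of [18] are generated norms. When rank bounds are known, we propose

$$f_\star(W)=\kappa^{-1/2}\|W\|_{D(B)}+\sum_{k\notin B}r_k^{-1/2}\|W_{(k)}\|_{\rm tr}. \tag{3}$$

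### 3.3 Latent Norms for Unknown Ranks

The latent norm over $\mathcal D$ with weights $w_D>0$ is

$$W\longmapsto\inf\Big\{\sum_{D\in\mathcal D}w_D\|W^{(D)}\|_D:\ \sum_{D\in\mathcal D}W^{(D)}=W\Big\}. \tag{4}$$

The weights are essential. If $D$ refines $D'$, then $\|W\|_{D'}\le\|W\|_D$. With the equal weights of [18], deleting $D$ from a family that contains $D'$ therefore leaves (4) unchanged.

For a family $\mathcal D$ of matrix reshapings, let $f_{\mathcal D}$ be (4) with $w_D=\sqrt{\nu_D}$. If $\mathcal D$ consists of the mode unfoldings and $n_k^2\le N$ for all $k$, this is a multiple of the scaled latent trace norm.

To adapt over all reshapings, we add several latent norms together. Say that $D$ *splits* $S$ if no block of $D$ contains $S$. Let $m$ be the expected number of observations. For $|S|\ge2$, let $f_S$ be the latent norm over all reshapings that split $S$, with weights

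$$w_{S,D}=\sqrt{\nu_D+t_S},\qquad t_S=\min\Big\{\frac Nm,\ \frac{N_S}{\max_{k\in S}n_k}\Big\}.$$

We define

$$f_{\rm ad}(W)=\sum_{|S|\ge2}f_S(W). \tag{5}$$

Neither $f_{\mathcal D}$ nor $f_{\rm ad}$ depends on the ranks.

### 3.4 Completion Model

Each entry of $T$ is observed independently with probability $p$, so $m=pN$. Let $\Omega$ be the observed set and $P_\Omega$ the projection that sets the other entries to zero. We solve

$$\min_W f(W)\quad\text{s.t.}\quad P_\Omega W=P_\Omega T, \tag{6}$$

and say that $f$ *recovers* $T$ if $T$ is the unique minimizer.

Our upper bounds use the tensor version of the *random orthogonal model* of [2]. Let $T_0\neq0$ be any fixed tensor with multilinear rank at most $(r_1,\dots,r_K)$, and put

$$T=QT_0,\qquad Q=Q_1\otimes\cdots\otimes Q_K .$$

The $Q_k$ are independent, uniformly distributed orthogonal matrices, independent of $\Omega$. No condition is placed on the core of $T_0$ or on its singular values.

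For lower bounds we also use a *Gaussian core*. This means that $T_0$ has independent standard normal entries in its leading $r_1\times\cdots\times r_K$ block, and zeros elsewhere.

## 4 Theory

We begin with one reshaping and one tensor. Let $\rho_1,\dots,\rho_M$ be the multilinear ranks of $T$ after reshaping by $D$, and define

$$\zeta_D(T)=\min\{\|Z\|_{\rm F}^2: Z\in\partial\|\cdot\|_D(T)\},\qquad \tau_D(T)=\max_jN_{D_j}\prod_{l\ne j}\rho_l .$$

Both quantities are unchanged by $Q$. For a matrix reshaping, $\zeta_D(T)$ is the matrix rank. In general, $\zeta_D\le\kappa_D$ and $\nu_D\zeta_D\le\tau_D$. All proofs are in the appendices.

**Theorem 1** *Let $D$ be a reshaping.*

*(a) For every fixed $T\ne0$, the probability that $\|\cdot\|_D$ recovers $T$ is at most*

$$\frac{m}{\max\{\sqrt{N\zeta_D(T)},\ \nu_D\zeta_D(T)\}}.$$

*(b) In the random orthogonal model, $\|\cdot\|_D$ recovers $T$ with probability at least $1-1/N$ if*

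$$m\ge CL^{2K+6}\big(\sqrt{N\zeta_D(T)}+\tau_D(T)\big).$$

The two parts match up to logarithms for every $T_0$ when $D$ is a matrix reshaping, and also when $\nu_DR\le\sqrt N$.

The next two theorems are the main result. They hold for all dimensions and ranks.

**Theorem 2** *Let $T$ have a Gaussian core, let $\mathcal D$ be a family of reshapings, and let $m\le m_{\mathcal D}$. There is a random variable $\theta\ge0$ with $\mathbb E\theta\le C\sqrt{m/m_{\mathcal D}}$ such that, for every norm $f$ generated by $\mathcal D$, every minimizer $\widehat W$ of (6) satisfies*

$$\|\widehat W-T\|_{\rm F}\ge(1-\theta)\|T\|_{\rm F}.$$

*In particular, recovery has probability at most $C\sqrt{m/m_{\mathcal D}}$, even if $f$ is chosen with knowledge of $T$ and $\Omega$.*

**Theorem 3** *In the random orthogonal model, $f_\star$ recovers $T$ with probability at least $1-1/N$ if $m\ge CL^{2K+6}m^\star$.*

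Thus, up to logarithms, the sample complexity of the whole class of generated norms is

$$m^\star=\min_D\big(\sqrt{N\kappa_D}+\nu_D\kappa_D\big).$$

The two terms come from two ways of decomposing the zero-filled tensor $P_\Omega T$ into rank-one tensors: entry by entry, or fiber by fiber. If either decomposition costs less than $\|T\|_D$, then $T$ is not the minimizer.

The following theorem removes the need to know the ranks.

**Theorem 4** *In the random orthogonal model, each of the following holds with probability at least $1-1/N$.*

*(a) For a family $\mathcal D$ of matrix reshapings, $f_{\mathcal D}$ recovers $T$ if $m\ge CL^{2K+6}m_{\mathcal D}$.*

*(b) The norm $f_{\rm ad}$ recovers $T$ if $m\ge CL^{2K+6}\big(m^\star+\max_kn_kR/r_k\big)$.*

*The extra term in (b) is at most $m^\star$ when all $n_k=n$ and either the ranks are equal, or $K\ge4$ and all $r_k\le\sqrt n$.*

By Theorem 2, part (a) is optimal up to logarithms among all norms generated by $\mathcal D$. In the stated cases, part (b) is optimal in the same sense among all generated norms.

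### 4.1 Optimal Reshaping Strategies

**Corollary 1** *Let $n_k=n$ and $r_k=r=n^\alpha$ for all $k$, with $0<\alpha<1$.*

*(a) If the largest block of $D$ has $b$ modes, then*

$$m_D=m(b):=n^{K/2}r^{(K-b)/2}+n^br^{K-b}.$$

*In the random orthogonal model, $\|\cdot\|_D$ alone recovers $T$ with probability at least $1-1/N$ if $m\ge CL^{2K+6}m(b)$. For a Gaussian core, it recovers $T$ with probability at most $C\sqrt{m/m(b)}$.*

*(b) Up to a factor of two, $m(b)$ is minimized by a positive integer adjacent to*

$$b_\alpha=K\,\frac{1-\alpha}{2-\alpha},$$

*and*

$$N^{1/(2-\alpha)}\le m^\star\le 2(n/r)\,N^{1/(2-\alpha)}.$$

*(c) Every matrix reshaping has $m_D\ge N^{(1+\alpha)/2}$. The unreshaped tensor has $m(1)\ge r^{-1/2}N^{(1+\alpha)/2}$.*

Table 1: Sample complexities, up to logarithms, for equal dimensions $n$ and ranks $r$ in the random orthogonal model.

| Norm | Sample complexity |
|---|---|
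| Overlapped trace norm | at least $rn^{K-1}$ |
| Latent and scaled latent trace norms | $rn^{K-1}$ |
| Schatten TT norm | at least $n^{\lceil K/2\rceil}r^{\lfloor K/2\rfloor}$ |
| Square norm, and best combination of matrix trace norms | $n^{\lceil K/2\rceil}r^{\lfloor K/2\rfloor}$ |
| Tensor nuclear norm | $n^{K/2}r^{(K-1)/2}+nr^{K-1}$ |
| Reshaped norm with largest block $b$ | $m(b)$ |
| $f_{\rm ad}$, and best generated norm | $\min_b m(b)$ |

At $m=N^{1/(2-\alpha)}$ we have $pn^{b_\alpha}=1$. This gives a rule that does not mention the rank: *merge modes until a fiber of the merged mode holds about one observation*. The best reshaping becomes finer as the rank grows. When the dimensions are equal but the ranks differ, (1) shows that the merged block should contain the modes of highest rank, as in the simulations of [18].

An interior optimum is not visible in the two components compared in [18]. Their product has order $r^{K-b}n^{b/2}$, which is monotone in $b$.

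The gain cannot be proved from incoherence of the mode subspaces alone. Divide $[n]$ into $r$ equal sets $I_s$ and let $T=\sum_s\mathbf 1_{I_s}^{\otimes K}$. Its mode subspaces have the least possible coherence. Nevertheless, every generated norm recovers it with probability at most $m/(nr)^{K/2}$, as we show after the proof of Theorem 2.

## 5 Optimization

For $f_{\mathcal D}$ with matrix reshapings, (6) is a semidefinite program of size polynomial in $N$.

For three or more blocks, the nuclear norm is NP-hard to compute in general [4]. Approximation schemes for minimizing it under linear constraints are given in [3]. Our theorems concern exact minimizers. They do not certify the approximate Frank–Wolfe procedures of [18], and we do not claim that $m^\star$ is attained by a polynomial time convex program.

## 6 Examples

### 6.1 Tucker Tensors

Let $r=\sqrt n$. Corollary 1 gives the following sample sizes.

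| Order | No reshaping | Best reshaping | Square norm |
|---|---|---|---|
| $K=6$ | $n^{4.25}$ | $n^4$ with $b=2$ | $n^{4.5}$ |
| $K=12$ | $n^{8.75}$ | $n^8$ with $b=4$ | $n^9$ |

As $K$ grows, the comparison becomes $N^{2/3}$ against $N^{3/4}$. A separation already occurs at $K=5$, where $b=2$ is best for $1\ll r\ll\sqrt n$.

### 6.2 A Tensor Ring

Theorem 1 also identifies gains that depend on the core. Let $K=6$, and let $T_0$ represent the form ${\rm tr}(X_1\cdots X_6)$ on $s\times s$ matrices, with each mode embedded in $\mathbb R^n$ and $s\le n^{2/5}$.

The ring ${\rm tr}(X_1\cdots X_M)$ has spectral norm $1$. Its nuclear norm and its squared Frobenius norm both equal $s^M$. It is therefore its own subgradient of least Frobenius norm, and $\zeta=s^M$.

Merging adjacent pairs of modes turns $T_0$ into a multiple of the ring with $M=3$, and gives $\tau_D=n^2s^4$. This reshaping needs $s^{3/2}n^3$ entries, up to logarithms. Every matrix reshaping has rank at least $s^2$ and needs order $s^2n^3$ or more. The unreshaped norm needs order $s^3n^3$ or more.

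## 7 Conclusions

We determined the sample complexity of combinations of reshaped tensor nuclear norms for all dimensions and multilinear ranks. An intermediate reshaping can improve polynomially on both the square norm and the tensor nuclear norm. Suitably weighted latent norms obtain this improvement without knowledge of the ranks.

Our bounds treat the order as fixed, and we have not optimized their logarithmic factors. It remains open whether the extra term in Theorem 4(b) can be removed for very unequal dimensions and ranks, and whether a tractable convex relaxation retains the gain from reshaping.

## References

1. Boedihardjo, M. T. Injective norm of random tensors with independent entries. arXiv:2412.21193, 2024.
2. Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772, 2009.
3. Chen, R., Zhang, N., and Jiang, B. Tensor nuclear norm minimization with linear constraints. arXiv:2609.33219, 2026.
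4. Friedland, S. and Lim, L.-H. Nuclear norm of higher-order tensors. *Mathematics of Computation*, 87:1255–1281, 2018.
5. Ghadermarzy, N., Plan, Y., and Yılmaz, Ö. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965, 2017.
6. Guan, J., Jiang, B., and Li, Z. On decomposability and subdifferential of the tensor nuclear norm. arXiv:2510.04647, 2025.
7. Imaizumi, M., Maehara, T., and Hayashi, K. On tensor train rank minimization: Statistical efficiency and scalable algorithm. In *NIPS*, 2017.
8. Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
9. Li, C., Khan, M. E., Sun, Z., Niu, G., Han, B., Xie, S., and Zhao, Q. Beyond unfolding: Exact recovery of latent convex tensor decomposition under reshuffling. arXiv:1805.08465, 2018.
10. Liu, J., Musialski, P., Wonka, P., and Ye, J. Tensor completion for estimating missing values in visual data. In *ICCV*, 2009.
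11. Mu, C., Huang, B., Wright, J., and Goldfarb, D. Square deal: Lower bounds and improved relaxations for tensor recovery. In *ICML*, 2014.
12. Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Information Theory*, 61:2886–2908, 2015.
13. Recht, B. A simpler approach to matrix completion. *Journal of Machine Learning Research*, 12:3413–3430, 2011.
14. Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61:1025–1045, 2008.
15. Tomioka, R. and Suzuki, T. Convex tensor decomposition via structured Schatten norm regularization. In *NIPS*, 2013.
16. Tomioka, R. and Suzuki, T. Spectral norm of random tensors. arXiv:1407.1870, 2014.
17. Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.
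18. Wimalawarne, K. and Mamitsuka, H. Reshaped tensor nuclear norms for higher order tensor completion. *Machine Learning*, 110, 2021.
19. Wimalawarne, K., Sugiyama, M., and Tomioka, R. Multitask learning meets tensor factorization: task imputation via convex optimization. In *NIPS*, 2014.
20. Yuan, M. and Zhang, C.-H. On tensor completion via nuclear norm minimization. *Foundations of Computational Mathematics*, 16:1031–1068, 2016.
21. Yuan, M. and Zhang, C.-H. Incoherent tensor norms and their applications in higher order tensor completion. *IEEE Trans. Information Theory*, 63:6753–6766, 2017.
22. Zhou, Z. and Zhu, Y. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

## A Dual Norms and Subgradients

We use three standard facts. For any norm,

$$\partial f(T)=\{Y:f^*(Y)\le1,\ \langle Y,T\rangle=f(T)\}.$$

The dual of (4) is $\max_D\|Y\|_{D,\rm op}/w_D$ (compare [18, Lemma 1]). An orthogonal projection acting within one block of $D$ does not increase $\|\cdot\|_{D,\rm op}$.

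**Lemma 1** *Suppose that $Y$, reshaped by $D$, lies in a tensor product of subspaces of dimensions $d_1,\dots,d_M$. Then, for every $j$,*

$$\|Y\|_{\rm F}^2\le\Big(\prod_{l\ne j}d_l\Big)\|Y\|_{D,\rm op}^2.$$

*Moreover, every $Y$ satisfies $\|Y\|_\infty\le\|Y\|_{D,\rm op}$ and*

$$\|Y\|_D\le\min\big\{\|Y\|_1,\ \sqrt{N/\nu_D}\,\|Y\|_{\rm F}\big\}.$$

*Proof* In orthonormal bases of the subspaces, $Y$ has $\prod_{l\ne j}d_l$ fibers along block $j$. Each has length at most $\|Y\|_{D,\rm op}$, which proves the first bound. The second holds because each $e_i$ is a unit rank-one tensor. For the last, decompose $Y$ into its entries or into its fibers along the largest block, and apply the Cauchy–Schwarz inequality. □

The next lemma is the argument of [21, Theorem 1]. See [6] for a fuller description of the subdifferential.

**Lemma 2** *Let $\Pi_j,\Pi_l$ be orthogonal projections acting on two different blocks of $D$. If $\Pi_jZ=\Pi_lZ=Z$ and $\Pi_jG=\Pi_lG=0$, then*

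$$\|Z+G\|_{D,\rm op}\le\max\{\|Z\|_{D,\rm op},\|G\|_{D,\rm op}\}.$$

*Proof* For unit vectors $x_1,\dots,x_M$, the pairing $\langle Z+G,x_1\otimes\cdots\otimes x_M\rangle$ is at most the right side multiplied by

$$\|\Pi_jx_j\|\|\Pi_lx_l\|+\|\Pi_j^\perp x_j\|\|\Pi_l^\perp x_l\|.$$

This factor is at most $1$ by the Cauchy–Schwarz inequality. □

Let $P_k$ project onto an $r_k$-dimensional subspace that contains the mode-$k$ fibers of $T$. For $S\subseteq[K]$, define

$$E_S=\bigotimes_{k\in S}P_k^\perp\otimes\bigotimes_{k\notin S}P_k,\qquad F_S=\bigotimes_{k\in S}I\otimes\bigotimes_{k\notin S}P_k .$$

The $E_S$ are mutually orthogonal projections with sum $I$. The projection $F_S=\sum_{S'\subseteq S}E_{S'}$ has rank $d_S=N_SR/R_S$. For every $D$ and $G$,

$$\|E_SG\|_{D,\rm op}\le\|F_SG\|_{D,\rm op}\le\|G\|_{D,\rm op}.$$

**Lemma 3** *Let $f$ be a latent norm (4), possibly with only one reshaping. There is $Z\in\partial f(T)$ such that $\|Z\|_{\rm F}^2\le\min_{D\in\mathcal D}w_D^2\kappa_D$, with the following property. If every $D\in\mathcal D$ splits $S$ and $f^*(E_SG)\le1$, then $Z+E_SG\in\partial f(T)$.*

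*Proof* Take any subgradient $Y$ and put $Z=E_\emptyset Y$. This does not increase the dual norm or change the pairing with $T$, so $Z$ is a subgradient. Lemma 1, with dimensions $R_{D_j}$, bounds its Frobenius norm.

If $D$ splits $S$, then $S$ meets two blocks $D_j,D_l$. Apply Lemma 2 with $\Pi_j=\bigotimes_{k\in D_j}P_k$ and the corresponding $\Pi_l$. This gives $f^*(Z+E_SG)\le1$. Finally, $\langle E_SG,T\rangle=0$. □

## B Proofs of Theoretical Analysis

We first prove three probabilistic lemmas. Put $\mu=(28L)^K$ and

$$\Sigma=\sum_{i\in\Omega}\epsilon_ie_i,$$

where the $\epsilon_i$ are independent Rademacher variables.

**Lemma 4** *Let $A$ be a fixed linear map from the tensor space to a Euclidean space. With probability at least $1-N^{-5}$,*

$$\max_i\|AQ^\top e_i\|^2\le\mu\|A\|_{\rm F}^2/N .$$

*Proof* Let $\xi$ be uniform on the unit sphere of $\mathbb R^n$ and let $v$ be a unit vector. The even moments of $\sqrt n\langle v,\xi\rangle$ are at most those of a standard normal variable. Hence $\mathbb E\exp(n\langle v,\xi\rangle^2/4)\le\sqrt2$.

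For a matrix $A'\ne0$, the variable $n\|A'\xi\|^2/\|A'\|_{\rm F}^2$ is a convex combination of variables $n\langle v,\xi\rangle^2$. By the Jensen and Markov inequalities, it exceeds $28L$ with probability at most $\sqrt2N^{-7}$.

The tensor $Q^\top e_i$ is a product of independent uniform unit vectors. Contract $A$ with them one at a time, and take a union bound over the $K$ steps and the $N$ indices. □

We use the matrix Chernoff inequality [17, Theorem 5.1.1] in the following form. Independent positive semidefinite matrices $A_i$ of size at most $N$, with $\|A_i\|\le a$, satisfy

$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+aL. \tag{7}$$

Without projections, sharper forms of the next lemma are known [1,22]. We need the projected form, which we prove by the chaining method of [14].

**Lemma 5** *Let $\Pi=\Pi_1\otimes\cdots\otimes\Pi_M$, where each $\Pi_j$ is an orthogonal projection of rank at most $d$ on block $D_j$. Let $\delta=\max_i\|\Pi e_i\|_{\rm F}$. Then*

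$$\mathbb E\|\Pi\Sigma\|_{D,\rm op}\lesssim L^2\big(\sqrt{pd}+\delta\big).$$

*In particular, $\mathbb E\|\Sigma\|_{D,\rm op}\lesssim L^2(\sqrt{p\nu_D}+1)$.*

*Proof* Write $e_i=\bigotimes_je_{i_j}$ according to the blocks. Put $v_{ij}=\Pi_je_{i_j}$ and $u_{ij}=\bigotimes_{l\ne j}v_{il}$, and define

$$\sigma_j^2=\Big\|\sum_{i\in\Omega}\|v_{ij}\|^2u_{ij}u_{ij}^\top\Big\|.$$

The matrix inside has mean $p\,({\rm tr}\,\Pi_j)\bigotimes_{l\ne j}\Pi_l$, and each summand has norm at most $\delta^2$. By (7),

$$\mathbb E\sigma_j^2\le2pd+\delta^2L. \tag{8}$$

Condition on $\Omega$. The spectral norm is the supremum of the process $\sum_{i\in\Omega}\epsilon_i\prod_j\langle v_{ij},x_j\rangle$ over a product of unit balls. Changing one factor at a time shows that its increments are subgaussian for the pseudometric

$$\sum_j\sigma_j|x_j-x_j'|_j,\qquad |x|_j=\max_{i:\,v_{ij}\ne0}\frac{|\langle v_{ij},x\rangle|}{\|v_{ij}\|}.$$

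For a standard Gaussian vector $\gamma$, we have $\mathbb E|\gamma|_j\lesssim\sqrt L$. The dual Sudakov inequality [8] therefore bounds the logarithm of the $t$-covering number of the unit ball in $|\cdot|_j$ by $CL/t^2$. Since $|x|_j\le\|x\|$, a volume argument also bounds it by $N\log(3/t)$ for $t\le1$.

Dudley's inequality [8] now bounds the conditional expectation by

$$C\max_j\sigma_j\Big(\int_0^{1/N}\sqrt{N\log(3/t)}\,dt+\int_{1/N}^1\frac{\sqrt L}{t}\,dt\Big)\lesssim L^{3/2}\max_j\sigma_j .$$

Take expectations and use (8). □

The next lemma converts a Rademacher bound into exact recovery.

**Lemma 6** *Fix a tensor $T$ and a norm $f$. Suppose that a tensor $Z$, a subspace $\mathcal V$, a seminorm $g$ and a number $h>0$ satisfy the following conditions.*

*(i) $Z+P_{\mathcal V}^\perp G\in\partial f(T)$ whenever $g(G)\le1$.*

*(ii) $\|Z\|_\infty^2\le\mu\|Z\|_{\rm F}^2/N$ and $\ell:=\max_i\|P_{\mathcal V}e_i\|_{\rm F}^2\le\mu\dim\mathcal V/N$.*

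*(iii) $\dim\mathcal V\lesssim h$ and $\|Z\|_{\rm F}\,\mathbb Eg(\Sigma)\lesssim L^2\sqrt{\mu ph}$.*

*If $m\ge CL^{2K+6}h$ with $C$ sufficiently large, then $f$ recovers $T$ with probability at least $1-1/(2N)$.*

*Proof* Define

$$\mathcal H=\{H:\|H\|_1\le1,\ \langle Y,H\rangle\le0\text{ for all }Y\in\partial f(T)\}.$$

For $H\in\mathcal H$ and $g(G)\le1$, condition (i) gives

$$\langle P_{\mathcal V}^\perp G,H\rangle\le-\langle Z,H\rangle\le\|Z\|_\infty.$$

By homogeneity,

$$\sup_{H\in\mathcal H}\langle\Sigma,H\rangle\le\|P_{\mathcal V}\Sigma\|_\infty+\|Z\|_\infty\,g(\Sigma). \tag{9}$$

Let $a(p)$ be the expectation of the right side.

Let $\chi_i$ be the indicator of $i\in\Omega$, and put

$$\Delta=\sup_{H\in\mathcal H}\sum_i(p-\chi_i)|H_i|\ge0.$$

If recovery fails, some $H\ne0$ has $P_\Omega H=0$ and $f(T+H)\le f(T)$. Then $H/\|H\|_1\in\mathcal H$, and so $\Delta\ge p$. Symmetrization, the contraction principle [8] and (9) give

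$$\mathbb E\Delta\le2\,\mathbb E\sup_{H\in\mathcal H}\sum_i\epsilon_i\chi_i|H_i|\le2\,\mathbb E\sup_{H\in\mathcal H}\langle\Sigma,H\rangle\le2a(p).$$

Thus the failure probability is at most $2a(p)/p$. This argument is valid at every sampling rate, with $f$ held fixed.

Each entry of $P_{\mathcal V}\Sigma$ is a sum of independent centered terms bounded by $\ell$, with total variance at most $p\ell$. Bernstein's inequality gives

$$\mathbb E\|P_{\mathcal V}\Sigma\|_\infty\lesssim\sqrt{p\ell L}+\ell L.$$

Together with (ii) and (iii), this yields

$$\frac{a(p)}p\lesssim\sqrt{\frac{\mu Lh}m}+\frac{\mu Lh}m+\mu L^2\sqrt{\frac hm}.$$

Put $J=\lceil\log_2(2N)\rceil$. The assumed sample size makes $a(p)\le p/(4J)$.

By Jensen's inequality over the signs, $a$ is nondecreasing. A sample of rate $p/J$ therefore fails with probability at most $1/2$. We can couple $\Omega$ so that it contains $J$ independent samples of that rate. Adding observations preserves recovery, so the failure probability is at most $2^{-J}\le1/(2N)$. □

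All our norms are invariant under $Q$. In each upper bound below, we construct $Z$, $\mathcal V$ and the projections for the fixed tensor $T_0$, and transport them by $Q$. Apply Lemma 4 to these at most $2^K+2$ objects. With probability at least $1-1/(2N)$, condition (ii) holds and

$$\max_i\|F_Se_i\|_{\rm F}^2\le\mu d_S/N\quad\text{for all }S. \tag{10}$$

We condition on such a $Q$, so only (i) and (iii) remain to be checked. Since $m\ge h$, we may also use

$$h^2/N\le ph. \tag{11}$$

**Proof of Theorem 1:** Write $f=\|\cdot\|_D$, $\zeta=\zeta_D(T)$ and $\tau=\tau_D(T)$.

(a) Let $\mathcal E$ be the event of recovery, and suppose that it has probability $q>0$. For each $\Omega\in\mathcal E$, optimality provides a subgradient $Y\in\partial f(T)$ supported on $\Omega$. By convexity, $Z=\mathbb E[Y\mid\mathcal E]$ is also a subgradient.

For every $i$, we have $\Pr(i\in\Omega\mid\mathcal E)\le p/q$. Since $\|Y\|_\infty\le1$, it follows that $|Z_i|\le p/q$. Hence $\zeta\le Np^2/q^2$, which gives $q\le m/\sqrt{N\zeta}$.

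The Cauchy–Schwarz inequality also gives $Z_i^2\le(p/q)\,\mathbb E[Y_i^2\mid\mathcal E]$. Sum over $i$ and use $\|Y\|_{\rm F}^2\le N/\nu_D$ from Lemma 1. This gives $q\le m/(\nu_D\zeta)$.

(b) Let $\Pi_j$ project onto the span of the fibers of $T$ along block $j$. For $I\subseteq[M]$, put

$$\widetilde E_I=\bigotimes_{j\in I}\Pi_j^\perp\otimes\bigotimes_{j\notin I}\Pi_j.$$

Let $Z$ be the subgradient of least Frobenius norm. Its projection $\widetilde E_\emptyset Z$ is a subgradient too, so it equals $Z$. Lemma 1 gives $\zeta\le\prod_{l\ne j}\rho_l$ for every $j$. In particular, $\zeta\le\kappa_D$ and $\nu_D\zeta\le\tau$.

Take $h=\sqrt{N\zeta}+\tau$ and $g(G)=2^M\|G\|_{D,\rm op}$, and let $\mathcal V$ be the range of $\sum_{|I|\le1}\widetilde E_I$. If $g(G)\le1$ and $|I|\ge2$, Lemma 2 shows that $Z+2^M\widetilde E_IG$ is a subgradient. The tensor $Z+P_{\mathcal V}^\perp G$ is a convex combination of these subgradients and $Z$. This proves (i).

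We have $\dim\mathcal V\le M\tau$. By Lemma 5 and (11),

$$\|Z\|_{\rm F}\,\mathbb Eg(\Sigma)\lesssim L^2\big(\sqrt{p\nu_D\zeta}+\sqrt\zeta\big)\lesssim L^2\sqrt{ph}.$$

This proves (iii), and Lemma 6 applies. □

**Proof of Theorem 2:** Put $X=P_\Omega T$ and

$$\theta=\max_{D\in\mathcal D}\frac{\|X\|_D\,\|T\|_{D,\rm op}}{\|T\|_{\rm F}^2}.$$

Consider the linear map $A(W)=\langle T,W\rangle X/\|T\|_{\rm F}^2$. By duality,

$$f(A(W))\le\theta f(W)\quad\text{for all }W \tag{12}$$

when $f=\|\cdot\|_D$ with $D\in\mathcal D$. Property (12) is preserved by scalings, sums and maxima. It is also preserved by infimal convolutions, because $A$ maps a decomposition of $W$ to a decomposition of $A(W)$. Hence (12) holds for every norm generated by $\mathcal D$.

The tensor $X$ is feasible in (6), so $f(\widehat W)\le f(X)$. If $X\ne0$, then (12) gives $|\langle T,\widehat W\rangle|\le\theta\|T\|_{\rm F}^2$. The same holds if $X=0$, since then $\widehat W=0$. Therefore

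$$\|T-\widehat W\|_{\rm F}\ge\frac{\langle T,T-\widehat W\rangle}{\|T\|_{\rm F}}\ge(1-\theta)\|T\|_{\rm F}.$$

It remains to bound $\mathbb E\theta$. Given $T$, we have $\mathbb E_\Omega\|X\|_1\le p\sqrt N\|T\|_{\rm F}$ and $\mathbb E_\Omega\|X\|_{\rm F}\le\sqrt p\,\|T\|_{\rm F}$. By Lemma 1,

$$\mathbb E_\Omega\|X\|_D\le\|T\|_{\rm F}\min\big\{m/\sqrt N,\ \sqrt{m/\nu_D}\big\}.$$

A standard Gaussian tensor with $M\le K$ dimensions $d_1,\dots,d_M$ has expected spectral norm at most $C\sqrt{\max_jd_j}$ [16]. The reshaped core has $d_j=R_{D_j}$. Its direction is independent of its length, and its expected length is at least $\sqrt{R/2}$. Thus

$$\mathbb E\frac{\|T\|_{D,\rm op}}{\|T\|_{\rm F}}\lesssim\kappa_D^{-1/2}.$$

Combining the last two bounds gives

$$\mathbb E\theta\lesssim\sum_{D\in\mathcal D}\min\Big\{\frac m{\sqrt{N\kappa_D}},\ \sqrt{\frac m{\nu_D\kappa_D}}\Big\}\lesssim\sqrt{\frac m{m_{\mathcal D}}}.$$

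The last step uses $m\le m_D$ and the fact that one of the two terms of $m_D$ is at least $m_D/2$. Recovery requires $\theta\ge1$, so Markov's inequality finishes the proof. □

The argument up to the bound on $\mathbb E\theta$ applies to any $T\neq0$. The block tensor in Section 4.1 has $\|T\|_1=\|T\|_{\rm F}^2$ and $\|T\|_{D,\rm op}=(n/r)^{K/2}$ for every $D$. Using $\|X\|_D\le\|X\|_1$ gives $\mathbb E\theta\le m/(nr)^{K/2}$, which proves the claim made there.

**Proof of Theorem 3:** Put $D=D(B)$ and $h=m^\star$. For $k\notin B$, we have $r_k\le\kappa$ and $n_k\le\nu_D$. Therefore

$$R\le d_B=N_B\kappa\le h,\qquad n_kr_k\le h\quad(k\notin B). \tag{13}$$

Let $Z^\circ$ be the subgradient of $\kappa^{-1/2}\|\cdot\|_D$ given by Lemma 3. For $k\notin B$, let $Z_k$ be the tensor whose mode-$k$ unfolding is obtained from $T_{(k)}$ by replacing each nonzero singular value by $r_k^{-1/2}$. Each of these tensors has Frobenius norm at most $1$. Put $Z=Z^\circ+\sum_{k\notin B}Z_k$.

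Let $P_k'$ project onto the row space of $T_{(k)}$, and define $\mathcal V$ by

$$P_{\mathcal V}=F_B+\sum_{k\notin B}P_k^\perp\otimes P_k'.$$

The summands are mutually orthogonal projections, and $\dim\mathcal V\lesssim h$ by (13). With $E_k'=E_{\{k\}}-P_k^\perp\otimes P_k'$, we have

$$P_{\mathcal V}^\perp=\sum_{|S|\ge2,\ S\not\subseteq B}E_S+\sum_{k\notin B}E_k'.$$

Take

$$g(G)=\max\Big\{2^K\sqrt\kappa\,\|G\|_{D,\rm op},\ \max_{k\notin B}\sqrt{r_k}\,\big\|(F_{\{k\}}G)_{(k)}\big\|_{\rm op}\Big\},$$

and suppose that $g(G)\le1$.

The reshaping $D$ splits every set $S$ in the first sum. By Lemma 3 and convexity, $Z^\circ+\sum_SE_SG$ is a subgradient of the first term of (3).

Next, $E_k'=(P_k^\perp\otimes(P_k')^\perp)F_{\{k\}}$. Lemma 2, applied to the mode-$k$ unfolding with the projections $P_k$ and $P_k'$, shows that $Z_k+E_k'G$ is a subgradient of the $k$th trace norm term. Adding these subgradients proves (i).

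By Lemma 5 and (10),

$$\mathbb Eg(\Sigma)\lesssim L^2\Big(\sqrt{p\nu_D\kappa}+\sqrt\kappa+\sum_{k\notin B}\Big[\sqrt{p(n_kr_k+R)}+\sqrt{\mu n_kR/N}\Big]\Big).$$

Here $\nu_D\kappa\le h$, $\kappa\le h^2/N$ and $n_kR\le h^2$. By (11) and (13), the right side is $\lesssim L^2\sqrt{\mu ph}$. Since $\|Z\|_{\rm F}\le K$, condition (iii) follows. □

**Proof of Theorem 4:** (a) Put $f=f_{\mathcal D}$ and $h=m_{\mathcal D}$. Lemma 3 gives a subgradient $Z$ with $\|Z\|_{\rm F}^2\le h$.

For each $D\in\mathcal D$, view $Z$ as a matrix. Let $A_D$ and $A_D'$ project onto its left and right singular spaces for singular values greater than $\sqrt{\nu_D}/2$. Their ranks are at most $4h/\nu_D$.

Let $\mathcal V$ be spanned by $T$ and by all tensors that, for some $D\in\mathcal D$, have the matrix form $A_DX+X'A_D'$. Then $\dim\mathcal V\le1+8|\mathcal D|h$. Take $g(G)=2f^*(P_{\mathcal V}^\perp G)$.

Suppose that $g(G)\le1$, and put $G'=P_{\mathcal V}^\perp G$. In the reshaping $D$, we have $A_DG'=0$ and $G'A_D'=0$. Thus $Z+G'$ is block diagonal with respect to these projections. The first block has spectral norm at most $\sqrt{\nu_D}$, and the second at most $\sqrt{\nu_D}/2+\sqrt{\nu_D}/2$. Since also $\langle G',T\rangle=0$, condition (i) holds.

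Both $m$ and $\nu_D$ are at least $\sqrt N$, so $p\nu_D\ge1$. Lemma 5 then gives $\mathbb Ef^*(\Sigma)\lesssim L^2\sqrt p$.

To bound $\mathbb Ef^*(P_{\mathcal V}\Sigma)$, replace the signs by standard normal variables, at the cost of a factor $\sqrt{\pi/2}$. Given $\Omega$, the resulting Gaussian tensor has covariance

$$P_{\mathcal V}P_\Omega P_{\mathcal V}\preceq\sigma^2I,\qquad \sigma^2=\|P_{\mathcal V}P_\Omega P_{\mathcal V}\|.$$

By (7), condition (ii) and the sample size, $\mathbb E\sigma^2\le2p+\ell L\le3p$. Enlarging a Gaussian covariance cannot decrease an expected norm. A standard Gaussian matrix with both dimensions at most $\nu_D$ has expected spectral norm at most $2\sqrt{\nu_D}$. Hence $\mathbb Ef^*(P_{\mathcal V}\Sigma)\lesssim\sqrt p$.

It follows that $\mathbb Eg(\Sigma)\lesssim L^2\sqrt p$, which proves (iii).

(b) Put $h=m^\star+\max_kn_kR/r_k$. For $|S|\ge2$, let $Z_S\in\partial f_S(T)$ be given by Lemma 3. Take

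$$Z=\sum_{|S|\ge2}Z_S,\qquad P_{\mathcal V}=\sum_{|S|\le1}E_S,\qquad g(G)=\max_{|S|\ge2}f_S^*(F_SG).$$

If $g(G)\le1$, then $Z_S+E_SG\in\partial f_S(T)$ for every $S$, by Lemma 3. Summing over $S$ proves (i). Also,

$$\dim\mathcal V\le R+\sum_kn_kR/r_k\lesssim h.$$

Fix $S$, and let $k\in S$ have the largest dimension. We have $d_S\le N$ and

$$d_S\le\frac{N_S}{n_k}\cdot\frac{n_kR}{r_k}\le\frac{N_S}{n_k}\,m.$$

Thus $d_S\le mt_S$. Lemma 5 and (10) give

$$\mathbb E\|F_S\Sigma\|_{D,\rm op}\lesssim L^2\big(\sqrt{p\nu_D}+\sqrt{\mu pt_S}\big)\lesssim L^2\sqrt{\mu p}\;w_{S,D}.$$

Hence $\mathbb Eg(\Sigma)\lesssim L^2\sqrt{\mu p}$.

For (iii), it now suffices to show $\|Z_S\|_{\rm F}^2\le2h$. By Lemma 3, we need one reshaping $D$ that splits $S$ and satisfies $(\nu_D+t_S)\kappa_D\le2h$. Let $B$ be as in (2).

If $S\not\subseteq B$, take $D=D(B)$. Then

$$(\nu_D+t_S)\kappa_D\le\nu_D\kappa+\frac{N\kappa}m\le h+\frac{h^2}m\le2h.$$

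If $S\subseteq B$, take $D=D(B\setminus\{k\})$, and let $l$ be a mode of largest dimension in $[K]$. Then

$$\nu_D+t_S\le 2N_B/n_k+n_l,\qquad \kappa_D\le\min\{r_k\kappa,\ R/r_l\}.$$

Since $r_k\le n_k$, the product is at most $2N_B\kappa+n_lR/r_l\le2h$. This proves (iii).

Finally, suppose that all $n_k=n$. With equal ranks, every $D$ has $\nu_D\kappa_D\ge nr^{K-1}$, which is the extra term.

Now suppose that $K\ge4$ and all $r_k\le\sqrt n$. If the largest block of $D$ has $b\ge2$ modes, then $\nu_D\kappa_D\ge n^{b/2}R\ge nR$. If $b=1$, then

$$\frac{N\kappa_D}{(nR/r_{\min})^2}=\frac{n^{K-2}r_{\min}^2}{R\,r_{\max}}\ge\frac{n^{K-2}}{r_{\max}^K}\ge1 .$$

In both cases $m_D\ge nR/r_{\min}$, as required. □

**Proof of Corollary 1:** For equal dimensions and ranks, $\nu_D=n^b$ and $\kappa_D=r^{K-b}$. Also $\rho_j\le r^{|D_j|}$, so $\tau_D\le n^br^{K-b}$. Since $\zeta_D\le\kappa_D$, part (a) follows from Theorems 1(b) and 2.

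As a function of real $b$, the first term of $m(b)$ decreases and the second increases. Both equal $N^{1/(2-\alpha)}$ at $b_\alpha$. This locates the minimum of the larger term and proves the lower bound in (b). Evaluating at $\lceil b_\alpha\rceil\in\{1,\dots,K-1\}$ proves the upper bound.

For (c), a matrix reshaping has $b\ge K/2$, so its second term is at least $(nr)^{K/2}$. At $b=1$, the first term equals $r^{-1/2}(nr)^{K/2}$. □
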